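# Optimal Feature Maps and Quadrupled Rates for Kernel Sum-of-Squares Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodworth, Bach and Rudi certify the minimum of a smooth periodic function by fitting a sum of squares of $n$ features and penalizing the $\ell_1$ norm of the Fourier coefficients of the residual. Their error is $O(n^{-m/d})$, where $d$ is the dimension and $m$ measures smoothness. We ask how small this error can be made by choosing the features before seeing the function. For finitely many non-degenerate minimizers, the optimal rate is exactly $n^{-2m/d}$. For a unique minimizer, the certificate can be much more accurate than any fit: explicit features achieve $n^{-(4-o(1))m/d}$ as $m/d\to\infty$. The constant $4$ is optimal, and no translation-invariant feature space does better than $2$.

## 1 Introduction

A sum-of-squares certificate for $c_*=\min_x f(x)$ has two parts: a model that is non-negative by construction, and a computable bound on what the model misses. On the torus $\mathbb T^d$, Woodworth et al. (2022) combine them into the lower bound
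$$\bar c=\sup_{c\in\mathbb R,\ A\succeq0}\ c-\|f-c-\phi^*A\phi\|_F,\qquad \|h\|_F=\sum_{k\in\mathbb Z^d}|\hat h_k|. \tag{1}$$
Here $\phi:\mathbb T^d\to\mathbb C^n$ is a feature map, and $\phi^*A\phi$ is a PSD model (Marteau-Ferey et al., 2020). They bound $c_*-\bar c$ by the error of approximating $f-c_*$ with such a model. With the $n$ lowest Fourier modes as features, this gives $O(n^{-m/d})$ when $f$ has $m+d/2+2$ derivatives and finitely many non-degenerate minimizers.

The lower bound (1) is valid for every $\phi$. Which feature map makes it most accurate, and is approximation really what limits its accuracy?

**Our Contribution.** We consider functions of smoothness $m+d/2$ and arbitrary feature maps that do not depend on the function (see Corollary 9).

With finitely many minimizers, the optimal exponent is $2m/d$, and sparse sets of Fourier modes attain it. This is also the optimal exponent for approximation in the $F$ norm, as the $n^2$ parameters of $A$ suggest.

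With a unique minimizer, which is the generic case, the certificate can beat this parameter count. The optimal exponent exceeds $2m/d$ exactly when $m>2$, and it is asymptotic to $4m/d$. The gain comes from a deliberately large residual whose Fourier phases are aligned at the minimizer. The main difficulty is to produce such a residual for every possible minimizer from one small feature space.

## 2 The Error of a Certificate

**Notation.** Let $e(t)=e^{2\pi it}$, $e_k(x)=e(k\cdot x)$, $|k|=\max_i|k_i|$ and $B_t=\{k\in\mathbb Z^d:|k|\le t\}$. A *polynomial of degree at most $t$* is a trigonometric polynomial with frequencies in $B_t$. For $z\in\mathbb T^d$, set
$$w_z(x)=\sum_{i=1}^d|e(x_i-z_i)-1|^2\asymp\operatorname{dist}(x,z)^2 .$$

**The models.** The set of PSD models depends only on the span $V$ of the features, which may be any continuous functions. It is the cone $\mathcal G(V)$ of finite sums of squares $|v|^2$ with $v\in V$. We write $\operatorname{gap}(f,V)=c_*-\bar c$, and we identify a set $S\subset\mathbb Z^d$ with the span of $(e_k)_{k\in S}$.

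**The functions.** Throughout, $m>0$ and $s=m+d/2>2$. Let $\mathcal C^s$ be the space of real functions within uniform distance $O(t^{-s})$ of the polynomials of degree at most $t$. This is the Hölder–Zygmund space, and it contains $C^s$. Parseval's identity and Cauchy–Schwarz on dyadic shells give, for $f\in\mathcal C^s$,
$$\sum_{|k|>t}|\hat f_k|^2\lesssim t^{-2s},\qquad \sum_{|k|>t}|\hat f_k|\lesssim t^{-m}. \tag{2}$$
Let $\mathcal N^s$ consist of the $f\in\mathcal C^s$ with finitely many global minimizers, each with positive definite Hessian. Let $\mathcal N^s_1$ be the subclass with exactly one. Implied constants may depend on $f,s,d$, but never on $n$.

For real $h$ with $\|h\|_F<\infty$, define
$$\Lambda(h)=\hat h_0-\sum_{k\ne0}|\hat h_k|,\qquad \Delta_x(h)=\sum_{k\neq0}\Big(|\hat h_k|+\operatorname{Re}\big(\hat h_ke_k(x)\big)\Big).$$
Each term of $\Delta_x(h)$ is non-negative, and it vanishes whenever $\hat h_ke_k(x)$ is a negative real number, however large.

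**Lemma 1.** *We have $\Lambda(h)=h(x)-\Delta_x(h)$ for all $x$, and $\bar c=\sup_g\Lambda(f-g)$, where $g$ ranges over the elements of $\mathcal G(V)$ with finite $F$ norm. Hence, for any global minimizer $z$,*
$$\operatorname{gap}(f,V)=\inf_g\ \big[g(z)+\Delta_z(f-g)\big].$$

*Proof.* The first identity is Fourier inversion. The second follows from $\max_c\,(c-|\hat h_0-c|)=\hat h_0$. ∎

Adding a large aligned term to a residual therefore turns its $\ell_1$ cost into a squared $\ell_2$ cost.

**Lemma 2.** *Let $z$ be a global minimizer, let $B=-B\subset\mathbb Z^d$, and let $\beta_k=\beta_{-k}>0$ be summable over $B$. Suppose that*
$$f-c_*=g+\rho+\sum_{k\in B}\beta_k\big(1-\cos2\pi k\cdot(x-z)\big),$$
*with $g\in\mathcal G(V)$, $\|\rho\|_F<\infty$ and $\rho(z)=0$. Then*
$$\operatorname{gap}(f,V)\le\sum_{k\in B}\frac{|\hat\rho_k|^2}{2\beta_k}+2\sum_{k\notin B\cup\{0\}}|\hat\rho_k|.$$

*Proof.* We have $g(z)=0$. Put $h=f-g$ and $a=\hat\rho_ke_k(z)$. For $k\in B\setminus\{0\}$ we have $\hat h_ke_k(z)=a-\beta_k$, and
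$$|a-\beta_k|\le\frac{|a-\beta_k|^2+\beta_k^2}{2\beta_k}=\frac{|a|^2}{2\beta_k}-\operatorname{Re}(a-\beta_k).$$
The other terms of $\Delta_z(h)$ are at most $2|\hat\rho_k|$. Lemma 1 concludes the proof. ∎

## 3 Doubling the Rate with Sparse Frequencies

We first improve the approximation itself. Given a polynomial $q$ and an integer $p\ge1$, let $q_a$ be the part of $q$ with frequencies congruent to $a\in\{0,\dots,p-1\}^d$ modulo $p$. For any functions $u,v$,
$$p^{-d}\sum_a|u+p^dv\,q_a|^2=|u|^2+2\operatorname{Re}(\bar uvq)+|v|^2\,\Pi_p(q), \tag{3}$$
where, by Parseval's identity on $\Gamma_p=(p^{-1}\mathbb Z/\mathbb Z)^d$,
$$\Pi_p(q)(x):=p^d\sum_a|q_a(x)|^2=\sum_{y\in\Gamma_p}|q(x+y)|^2 .$$

Multiplying by $e_{-a}$ inside the $a$-th square changes nothing, and it moves the frequencies of $q_a$ to the fixed lattice $p\mathbb Z^d$. So if $u,v$ have bounded degree and $q$ has degree $p^2$, the left side of (3) needs only $O(p^d)$ features, although $q$ has about $p^{2d}$ coefficients.

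To use this at all scales, define for integers $J,M\ge1$
$$S_{J,M}=B_M+\bigcup_{j=0}^J\big(B_{2^j}\cup2^jB_{M2^j}\big).$$
Let $S_n$ be the union of all the $S_{J,M}$ with $|S_{J,M}|\le n/(2M^2)$. These sets increase with $J$, so $|S_n|\le n$.

**Theorem 3.** *Let $f\in\mathcal N^s$ and $T=n^{2/d}$. For all large $n$, there is $g\in\mathcal G(S_n)$ of degree at most $T$ that vanishes at the minimizers of $f$ and satisfies*
$$\|f-c_*-g\|_\infty\lesssim T^{-s},\qquad\|f-c_*-g\|_F\lesssim T^{-m}.$$
*In particular, $\operatorname{gap}(f,S_n)\lesssim n^{-2m/d}$.*

The proof is in Appendix A. It applies (3) to each frequency block of $f$, with $u,v$ vanishing at the minimizers, so that the quadratic growth of $f$ absorbs the two unwanted terms.

## 4 Quadrupling the Rate for a Unique Minimizer

Let $f\in\mathcal N_1^s$ have minimizer $z$, and fix $\eta>0$ with $f-c_*\ge2\eta w_z$. Theorem 3 applied to $f-\eta w_z$ gives, with $T=n^{2/d}$,
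$$f-c_*=g+\rho+\eta w_z,\qquad g\in\mathcal G(S_{\lfloor n/2\rfloor}),\qquad\rho(z)=0,\qquad\|\rho\|_2\lesssim T^{-s}. \tag{4}$$
Moreover $\|\rho\|_F\lesssim T^{-m}$, and $\hat\rho_k=\hat f_k$ for $|k|>T$. Thus $\rho$ satisfies (2) uniformly in $n$. To apply Lemma 2, we need features whose cone contains
$$w_z-\sum_k\beta_k\big(1-\cos2\pi k\cdot(x-z)\big) \tag{5}$$
for weights $\beta_k$ that are not too small.

### 4.1 A Minimizer at a Known Location

If $z$ is known, one more feature is enough.

**Theorem 4.** *Let $m\ge2$. There are spaces $V_n$ of dimension at most $n$ such that $\operatorname{gap}(f,V_n)\lesssim n^{-4(m-1)/d}$ for every $f\in\mathcal N^s_1$ whose minimizer is the origin.*

*Proof.* For $k\neq0$, let $\beta_k=c_d|k|^{-2}T^{-d}(1+|k|/T)^{-d-1}$. Since $1-\cos2\pi k\cdot x\le\frac d2|k|^2w_0(x)$, the function (5) is non-negative for a small $c_d>0$. Add its square root to $S_{\lfloor n/2\rfloor}$. By (4) and Lemma 2 with weights $\eta\beta_k$,
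$$\operatorname{gap}(f,V_n)\lesssim T^{d+2}\sum_k|\hat\rho_k|^2(1+|k|/T)^{d+3}\lesssim T^{d+2-2s}=T^{2-2m},$$
where we used (2) and $2s>d+3$. ∎

### 4.2 Aligning Phases at an Unknown Location

The translates of a kernel with $Q$ non-zero Fourier coefficients span a space of dimension $Q$, which is too large. However, Lemma 2 prescribes only the phases of the coefficients. Their moduli may depend on $z$, and this freedom reduces the dimension to $O(\sqrt Q)$.

**Lemma 5.** *Let $b\ge3$ be odd, $Q=b^2$ and $I=\{k\in\mathbb Z:|k|\le(Q-1)/2\}$. There is a space $W$ of univariate polynomials with frequencies in $I$, with $\dim W\le144(2b-1)$, that contains for every $t\in\mathbb T$ a function*
$$x\mapsto\sum_{k\in I}\pi_k\,e\big(k(x-t)\big),\qquad\text{where }\sum_k\pi_k=1\text{ and }\pi_k\ge4^{-b}/Q.$$

*Proof.* Write each $k\in I$ as $k_0+k_1+bk_2$, with $k_0=-(Q-1)/2$ and $0\le k_1,k_2<b$. For twelfth roots of unity $\omega_1,\omega_2$ and for $\zeta\in\mathbb C$, put
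$$P_\omega(\zeta,x)=\sum_{k\in I}\Big(\frac{\zeta}{\omega_1}\Big)^{k_1}\Big(\frac{1-\zeta}{\omega_2}\Big)^{k_2}e(kx).$$
This has degree at most $2b-2$ in $\zeta$. Let $W$ be spanned by the coefficients of the powers of $\zeta$, over all $144$ choices of $\omega$.

Given $t$, choose $\omega$ so that $\omega_1e(-t)=e^{i\alpha_1}$ and $\omega_2e(-bt)=e^{-i\alpha_2}$, with $\alpha_1,\alpha_2\in[\pi/6,\pi/3]$. Let $\zeta$ be the apex of the triangle with base $[0,1]$ and base angles $\alpha_1,\alpha_2$. Then $\zeta=r_1e^{i\alpha_1}$ and $1-\zeta=r_2e^{-i\alpha_2}$, where
$$r_1=\frac{\sin\alpha_2}{\sin(\alpha_1+\alpha_2)}\in[\tfrac12,1],\qquad r_2=\frac{\sin\alpha_1}{\sin(\alpha_1+\alpha_2)}\in[\tfrac12,1].$$
Therefore $P_\omega(\zeta,x)=e(k_0t)\sum_kr_1^{k_1}r_2^{k_2}\,e(k(x-t))$. The weights lie in $[4^{-b},1]$, and we normalize them. ∎

These weights are exponentially small in $b$, so we keep $b$ fixed and take a product over the base-$Q$ digits of the frequency, using Lemma 5 on $D'$ of the digits. Since the model is quadratic in the features, each feature needs to involve only half of the digits. This saves a second square root.

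**Lemma 6.** *Let $b\ge3$ be odd and $L\ge2$ be even. Put $D=dL$ and $R=b^{2L}$, and let $0\le D'\le D$ be even. There is a space $V$ of polynomials with*
$$\dim V\le12\,b^2D\,R^{d/2}\,(288/b)^{D'/2}$$
*such that, for every $z\in\mathbb T^d$, the cone $\mathcal G(V)$ contains a function (5) in which $k$ ranges over $B_{(R-1)/2}$ and*
$$\beta_k=\beta_{-k}\ge D^{-3}R^{-d-2}\,16^{-bD'} .$$

The proof is in Appendix B.

### 4.3 The Resulting A Priori Guarantee

**Theorem 7.** *Let $m>2$. There are $\alpha>2m/d$ and spaces $V_n$ of polynomials, of dimension at most $n$, such that*
$$\operatorname{gap}(f,V_n)\lesssim n^{-\alpha}\qquad\text{for every }f\in\mathcal N^s_1.$$
*If $m\ge2d$, we can take $\alpha\ge\big(4-\frac{C}{\log(m/d)}\big)\frac md$, where $C$ is an absolute constant.*

*Proof.* Fix an odd $b\ge289$ and $\delta\in(0,1]$. In Lemma 6, take $D'=2\lfloor\delta D/2\rfloor$, and set
$$\theta=\frac\delta2\Big(1-\frac{\log288}{\log b}\Big)\in(0,\tfrac12),\qquad\lambda=\frac{\delta\,b\log4}{\log b}.$$
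Since $R^d=b^{2D}$, the dimension bound is of order $R^{(1-\theta)d/2}\log R$, and $16^{bD'}\le R^{d\lambda}$. Take the largest even $L$ for which the dimension bound is at most $n/2$. Then $R=n^{2/((1-\theta)d)+o(1)}$.

Let $V_n$ be spanned by $V$ and $S_{\lfloor n/2\rfloor}$. By (2), (4) and Lemma 2,
$$\operatorname{gap}(f,V_n)\lesssim R^{-m}+(\log R)^3R^{d+2+d\lambda}\,n^{-4s/d}.$$
We may therefore take any $\alpha$ smaller than
$$\min\Big\{\frac{2m}{(1-\theta)d},\ \ \frac{4s}d-\frac{2(d+2+d\lambda)}{(1-\theta)d}\Big\}.$$
The first entry exceeds $2m/d$. As $\delta\to0$ with $b$ fixed, the second tends to $4(m-1)/d>2m/d$. This proves the first claim.

For the second claim, let $\mu=m/d$. By the first claim and the choice of $C$, we may assume $\mu\ge289$. Take $\delta=1$ and an odd $b\in[\mu,\mu+2]$. The first entry is then $4\mu/(1+\log288/\log b)$, and the second is at least $4\mu-4(3+\lambda)$. Both are at least $4\mu-O(\mu/\log\mu)$. ∎

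## 5 Lower Bounds and Optimal Exponents

The next theorem applies to every feature map, and it produces single functions that are hard for all large $n$.

**Theorem 8.** *Let $V_n$ be any spaces of continuous functions with $\dim V_n\le n$. There are $f_1\in\mathcal N_1^s$, with minimizer at the origin, and $f_2\in\mathcal N^s$, with two minimizers, such that for all large $n$:*

*(a) $\operatorname{gap}(f_2,V_n)\gtrsim n^{-2m/d}$;*

*(b) $\operatorname{gap}(f_1,V_n)\gtrsim n^{-\max\{2m,\,4(m-1)\}/d}$;*

*(c) $\operatorname{gap}(f_1,V_n)\gtrsim n^{-2m/d}$ if $V_n$ is spanned by Fourier modes;*

*(d) $\|f_1-c-g\|_F\gtrsim n^{-2m/d}$ for all $c\in\mathbb R$ and $g\in\mathcal G(V_n)$.*

The proof is in Appendix C. To collect the results, define the *optimal exponent* of a class as the supremum of the $\alpha$ for which some spaces $V_n$, with $\dim V_n\le n$, give $\operatorname{gap}(f,V_n)=O(n^{-\alpha})$ for every $f$ in the class. Theorems 3, 4, 7 and 8 give the following.

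**Corollary 9.**

1. *The optimal exponent of $\mathcal N^s$ is $2m/d$.*
2. *The optimal exponent of $\mathcal N_1^s$ is $2m/d$ if $m\le2$, and it lies in $(2m/d,\ 4(m-1)/d]$ if $m>2$. As $m/d\to\infty$, it equals $\big(4-O(1/\log(m/d))\big)\,m/d$.*
3. *If $m\ge2$ and the location of the unique minimizer is prescribed, the optimal exponent is $4(m-1)/d$.*
4. *If the feature spaces must be translation-invariant, and hence spanned by Fourier modes, the optimal exponent of $\mathcal N_1^s$ is $2m/d$.*

By Theorem 8(d), no analysis that bounds the gap by the approximation error can reach the rate of Theorem 7.

## 6 Discussion

**Comparison to previous work on sums of squares.** The closest result is the rate $n^{-m/d}$ of Woodworth et al. (2022, Corollary 9), which assumes two more derivatives than we do. Rudi and Ciliberto (2021) approximate sums of squares of $s$-smooth functions in $L^2$ with Gaussian features, at rate $n^{-s/d}$ up to logarithms. Beugnot et al. (2023) develop a scalable variant of (1). Bach and Rudi (2023) and Zhao and Gan (2026) bound the degree of certificates for polynomial objectives, using all monomials up to that degree. We know of no earlier result that optimizes the rate of (1) over feature maps, or that separates it from the approximation rate.

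**Sources of the constructions.** The union of a box and a coarse lattice is the nested array of Pal and Vaidyanathan (2010). Ferreira Da Costa and Chi (2020) use sparse arrays to shrink Toeplitz semidefinite constraints in super-resolution, where the sum of squares is constrained by its zeros and support but need not match a given function. The chain of inequalities across scales in Appendix B follows the idea behind the logarithmic-size lifts of Ben-Tal and Nemirovski (2001) and Fawzi et al. (2017).

Lemma 5 uses the classical description of the coamoeba of a line. It gives a matrix of rank $O(\sqrt Q)$ with the phases of the $Q\times Q$ Fourier matrix, which bounds the phase rank of Goucha and Gouveia (2021). Taking tensor powers of a small example is a standard device for sign rank.

**Limitations.** Our results concern the size of the matrix variable, and we make no claim about running time. The constants in Theorem 7 are far too large for practical use. For fixed $m>2$ and a unique minimizer at an unknown location, the exact exponent within the interval of Corollary 9 remains open.

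## A Proof of Theorem 3

Let $Z$ be the set of minimizers and $\ell_{z,i}=e(x_i-z_i)-1$. For $\iota:Z\to\{1,\dots,d\}$, put $\ell_\iota=\prod_{z\in Z}\ell_{z,\iota(z)}$. Then
$$w:=\sum_\iota|\ell_\iota|^2=\prod_{z\in Z}w_z\asymp\operatorname{dist}(x,Z)^2 .$$
Call a real polynomial *flat* if it and its gradient vanish on $Z$.

In the ring of polynomials, the ideals $I_z=(\ell_{z,1},\dots,\ell_{z,d})$ are distinct, maximal and stable under conjugation. No maximal ideal contains all the products $\prod_{z'\ne z}I_{z'}^2$. Hence there are real $\chi_z\in\prod_{z'\ne z}I_{z'}^2$ with $\sum_z\chi_z=1$. On $Z$, the polynomial $\chi_z$ is the indicator of $z$ and has zero gradient.

**Step 1. Dividing a flat polynomial.** We show that a flat $r$ of degree at most $t\in\mathbb N$ can be written as
$$r=\sum_{\iota,\iota'}\bar\ell_\iota\ell_{\iota'}q_{\iota\iota'},\qquad\deg q_{\iota\iota'}\le Ct,\qquad|q_{\iota\iota'}|\le C\|r\|_\infty\min\{t^2,1/w\}. \tag{6}$$

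Replacing the coordinates of $x$ by those of $z$ one at a time gives $r=r(z)+\sum_i\ell_{z,i}r_i$. The $r_i$ have degree at most $t$ and satisfy $r_i(z)=\partial_ir(z)/(2\pi\sqrt{-1})=0$. By Bernstein's inequality, $\|r_i\|_\infty\le Ct\|r\|_\infty$.

Repeat this for each $r_i$, and insert the result in $r=\sum_z\chi_zr$. Since $\ell_\iota/\bar\ell_\iota$ is a unimodular monomial, we obtain a representation as in (6) with coefficients $q'_{\iota\iota'}$ bounded by $Ct^2\|r\|_\infty$.

To localize them, write $w=(4d)^{|Z|}\sin^2\vartheta$ and let $K=\sin^2(t\vartheta)/(t^2\sin^2\vartheta)$. This is an algebraic polynomial of degree $t-1$ in $w$, with
$$0\le K\le\min\{1,C/(t^2w)\},\qquad 1-K\le Ct^2w.$$
The coefficients $q_{\iota\iota'}=Kq'_{\iota\iota'}+\mathbf 1_{\iota=\iota'}\,r(1-K)/w$ then satisfy (6).

**Step 2. Representing one block.** We show that for flat $r$ of degree at most $t$, for $1\le p\le t$, and for $M$ larger than a constant depending on $Z$,
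$$r+C\|r\|_\infty\big(t^2\sqrt{\log2t}+p^{d/2}\big)\,w\in\mathcal G\big(B_M+(B_p\cup pB_{Mt/p})\big). \tag{7}$$

First, any real $h$ of degree at most $\tau\in\mathbb N$ satisfies
$$3^d\|h\|_\infty-h\in\mathcal G(B_\tau). \tag{8}$$
Indeed, let $\Phi_\tau=\tau^{-1}|\sum_{0\le j<\tau}e(jx)|^2$ be the Fejér kernel. Convolution with $\prod_i(2\Phi_{2\tau}-\Phi_\tau)(x_i)$ fixes $h$. Expand this product as $\sum_\nu c_\nu\Psi_\nu$, where $\sum|c_\nu|=3^d$ and each $\Psi_\nu\in\mathcal G(B_\tau)$ has integral one. The function in (8) equals $\sum_\nu(|c_\nu|\,\|h\|_\infty-c_\nu h)*\Psi_\nu$, a non-negative mixture of translates of the $\Psi_\nu$.

Now let $q=q_{\iota\iota'}$. A coset of $\Gamma_p$ has $O(1)$ points within $1/p$ of $Z$, and $O(l^{d-1})$ points at distance between $l/p$ and $(l+1)/p$. By (6),
$$\Pi_p(q)\lesssim\|r\|_\infty^2\Big(t^4+\sum_{l=1}^pl^{d-1}(p/l)^4\Big)\lesssim\|r\|_\infty^2\big(t^4\log2t+p^d\big).$$
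So we can choose $\kappa=C\|r\|_\infty(t^2\sqrt{\log 2t}+p^{d/2})$ with $\kappa^2\ge3^d\|\Pi_p(q)\|_\infty$ for all $\iota,\iota'$. Since $\Pi_p(q)$ is a polynomial of degree $O(t/p)$ in $px$, (8) gives $\kappa^2-\Pi_p(q)\in\mathcal G(pB_{Mt/p})$.

Apply (3) with $u=\kappa\ell_\iota$ and $v=\ell_{\iota'}$, multiplying by $e_{-a}$ inside each square, and add $|\ell_{\iota'}|^2(\kappa^2-\Pi_p(q))$. This shows that the cone in (7) contains
$$\kappa^2\big(|\ell_\iota|^2+|\ell_{\iota'}|^2\big)+2\kappa\operatorname{Re}\big(\bar\ell_\iota\ell_{\iota'}q_{\iota\iota'}\big).$$
The sum over $\iota,\iota'$ is $2\kappa(r+d^{|Z|}\kappa w)$, which proves (7).

**Step 3. Decomposing $f$ into flat blocks.** Let $u\in\mathcal C^\sigma$ with $\sigma>1$. Its best uniform approximation of degree at most $t$ has error $O(t^{-\sigma})$. By dyadic telescoping and Bernstein's inequality, the gradient of the error is $O(t^{1-\sigma})$. Let $a_z$ and $b_z$ be the value and gradient of this error at $z$, and let $t'=\lfloor t/2\rfloor$. Add to the approximation
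$$\sum_z\chi_z(x)\Big(a_z+\sum_ib_{z,i}\frac{\sin2\pi t'(x_i-z_i)}{2\pi t'}\Big).$$
For large $t$, the result $u^{[t]}$ has degree at most $t$, agrees with $u$ to first order on $Z$, and satisfies $\|u-u^{[t]}\|_\infty=O(t^{-\sigma})$.

Put $g_j=(f-c_*)^{[4^j]}$ and $r_j=g_j-g_{j-1}$. These polynomials are flat, and $\|r_j\|_\infty\lesssim4^{-js}$. Apply (7) with $t=4^j$ and $p=2^j$. For large $j\le J$, we get
$$\pm r_j+\kappa_jw\in\mathcal G(S_{J,M}),\qquad\kappa_j=C4^{-js}\big(16^j\sqrt j+2^{jd/2}\big).$$
The $\kappa_j$ are summable because $s>\max\{2,d/4\}$.

**Step 4. Conclusion.** Fix $\eta>0$ and a large $j_0$ such that $f-c_*\ge4\eta w$ and $\sum_{j>j_0}\kappa_j\le\eta$. Since $|r_j|\le\kappa_jw$, the flat polynomial $h=g_{j_0}-2\eta w$ is at least $\eta w$.

By Lemma 7 of Woodworth et al. (2022), a smooth non-negative periodic function with finitely many zeros, all non-degenerate, is a finite sum of squares of periodic $C^3$ functions. Write $h=\sum_iu_i^2$ in this way. Then $r=h-\sum_i(u_i^{[t]})^2$ is flat, has degree at most $2t$ for large $t$, and satisfies $\|r\|_\infty=O(t^{-3})$.

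For a large fixed $t$, (7) with $p=1$ shows that $r+\eta w$ is a sum of squares of polynomials. Hence $g_{j_0}-\eta w\in\mathcal G(B_M)$ for a large fixed $M$. (This is also a special case of a known representation theorem; see Marshall, 2006.) For every $J\ge j_0$,
$$g_J=(g_{j_0}-\eta w)+\sum_{j_0<j\le J}(r_j+\kappa_jw)+\Big(\eta-\sum_{j_0<j\le J}\kappa_j\Big)w\ \in\ \mathcal G(S_{J,M}).$$

We have $2^{Jd}\le|S_{J,M}|\le C_dM^{2d}2^{Jd}$. So the largest $J$ with $|S_{J,M}|\le n/(2M^2)$ satisfies $T\lesssim4^J\le T$, and $g=g_J$ has the stated uniform error. The $F$ norm bound follows from Cauchy–Schwarz on $B_T$ and from (2) outside $B_T$. ∎

## B Proof of Lemma 6

**Step 1. The features.** Let $Q$, $I$ and $W$ be as in Lemma 5, so that $R=Q^L$. For each of the $D$ indices $l=(i,j)$, with $1\le i\le d$ and $0\le j<L$, put $y_l=Q^jx_i$. Split the indices into two equal halves, and call $D'/2$ indices in each half *compressed*.

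For an uncompressed index, let $U_l$ be the space of all univariate polynomials with frequencies in $I$.

For a compressed index, take an $L^2$-orthonormal basis $(u_a)$ of $W$. Completing it to an orthonormal basis of the polynomials with frequencies in $I$ shows that $\sum_a|u_a|^2\le Q$. By the Fejér–Riesz theorem, $Q-\sum_a|u_a|^2=|\xi|^2$ for a polynomial $\xi$. Let $U_l=W+\operatorname{span}(1,\xi)$, which has dimension at most $288b$.

Let $V$ be spanned by the following products and their conjugates:
$$p(y_l)\prod_{l'\in H}v_{l'}(y_{l'}).$$
Here $H$ is one of the halves, $l$ is any index, $\deg p\le Q$ and $v_{l'}\in U_{l'}$. Then
$$\dim V\le4D(2Q+1)\,Q^{(D-D')/2}(288b)^{D'/2},$$
which gives the stated bound. Below, $g\preceq h$ means $h-g\in\mathcal G(V)$.

**Step 2. One factor.** Fix $z$. For $l=(i,j)$, let
$$A_l(x)=\sum_{k\in I}\pi^{(l)}_k\,e\big(kQ^j(x_i-z_i)\big).$$
The weights come from Lemma 5 with $t=Q^jz_i$ if $l$ is compressed, and they equal $1/Q$ otherwise. In both cases $A_l\in U_l$ as a function of $y_l$.

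Put $\epsilon_l=|e(Q^j(x_i-z_i))-1|^2$. From $|e(kt)-1|\le|k|\,|e(t)-1|$, we get the pointwise inequalities
$$\epsilon_{(i,j+1)}\le Q^2\epsilon_{(i,j)},\qquad|1-A_l|^2\le Q^2\epsilon_l,\qquad1-\operatorname{Re}A_l\le Q^2\epsilon_l .$$
Each compares two polynomials of degree at most $Q$ in the single variable $y_l$. By Fejér–Riesz, each also holds with $\preceq$. Since $\epsilon_{(i,0)}\preceq w_z$, chaining them gives
$$|1-A_l|^2\preceq R^2w_z,\qquad1-\operatorname{Re}A_l\preceq R^2w_z. \tag{9}$$

**Step 3. Products within a half.** If $l$ is uncompressed, then $1-|A_l|^2\in\mathcal G(U_l)$ by Fejér–Riesz. If $l$ is compressed, then $\|A_l\|_2\le1$ gives $\sum_a|u_a|^2-|A_l|^2\in\mathcal G(W)$, and hence $Q-|A_l|^2\in\mathcal G(U_l)$.

Call $P$ a *half-product* if it is a product of factors $A_l$ with distinct indices from one half. Multiplying the preceding relations shows that $Q^{D'}-|P|^2$ is a sum of squares of products $\prod_{l'\in H}v_{l'}(y_{l'})$. By the definition of $V$ and (9), for every $l$,
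$$|P(1-A_l)|^2\preceq Q^{D'}|1-A_l|^2\preceq Q^{D'}R^2w_z .$$

By telescoping, $1-P$ is a sum of at most $D$ terms $P'(1-A_l)\in V$, where $P'$ is a half-product, possibly empty. Also, $|\sum_{a=1}^rv_a|^2\preceq r\sum_a|v_a|^2$ for any $v_a\in V$. Therefore
$$|1-P|^2\preceq\kappa\,w_z,\qquad\kappa=D^2Q^{D'}R^2. \tag{10}$$

**Step 4. Conclusion.** Let $P,P'$ be half-products, possibly from different halves, and put $v=1-P$ and $v'=1-P'$. Then
$$1-\operatorname{Re}(PP')=\operatorname{Re}v+\operatorname{Re}v'+\tfrac12\big(|v|^2+|v'|^2-|v+\overline{v'}|^2\big).$$
Since $v+\overline{v'}\in V$, (10) gives
$$1-\operatorname{Re}(PP')\preceq(1-\operatorname{Re}P)+(1-\operatorname{Re}P')+\kappa w_z.$$

Build the product over each half one factor at a time, and then multiply the two halves. This uses the last inequality $D-1$ times. With (9) and $DR^2\le\kappa$, it shows that $\Psi=\prod_lA_l$ satisfies
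$$1-\operatorname{Re}\Psi\preceq D\kappa\,w_z.$$

Each coordinate of $k\in B_{(R-1)/2}$ has a unique base-$Q$ expansion with $L$ digits in $I$. Hence $\Psi=\sum_k\pi_ke_k(x-z)$, where $\pi$ is a probability vector on $B_{(R-1)/2}$ with $\pi_k\ge R^{-d}4^{-bD'}$. Take $\beta_k=(\pi_k+\pi_{-k})/(2D\kappa)$, and use $Q\le4^b$. ∎

## C Proof of Theorem 8

**Step 1. A random perturbation.** Let $\psi\ge0$ be smooth, even, non-zero and supported in $[-\frac1{6d},\frac1{6d}]^d$. Its Fourier transform is real and bounded below by a positive constant on $[0,1]^d$. With independent uniform signs $\sigma_{j,\nu}$, define
$$G(x)=\eta\sum_{j\ge5}2^{-js}\sum_{\nu\in N_j}\sigma_{j,\nu}\,\psi(2^jx-\nu),\qquad N_j=\mathbb Z^d\cap[2^j/8,\,2^j/4)^d .$$
This function is supported in $[1/16,5/16]^d$, and we extend it periodically.

Fix an integer $a>s$. By Jackson's theorem, level $j$ is within $C2^{-js}\min\{1,(2^j/t)^a\}$ of a polynomial of degree at most $t$. So $G\in\mathcal C^s$, uniformly in the signs. Put
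$$f_1=\sum_i\sin^2\pi x_i+G,\qquad f_2=\sin^22\pi x_1+\sum_{i\ge2}\sin^2\pi x_i+G .$$
For small $\eta>0$, both functions have minimum zero and non-degenerate minimizers. These are $0$ for $f_1$, and $0$ and $(\frac12,0,\dots,0)$ for $f_2$.

**Step 2. No model matches the imaginary parts.** Given $n$, let $j\ge5$ be minimal with $N:=2^{jd}\ge C_0n^2$, where $C_0$ is a large constant. Set
$$K=\{k\in\mathbb Z^d\cap[0,2^j)^d:\ k_1\text{ odd},\ 2^j/8\le k_1\le2^j/4\},$$
so that $|K|=N/16$. On $K$, both $f_1$ and $f_2$ have the same Fourier coefficients as $G$. We claim that almost surely, for all large $n$,
$$\sum_{k\in K}\big|\operatorname{Im}(\hat G_k-\hat g_k)\big|\ge c\,2^{-jm}\qquad\text{for every }g\in\mathcal G(V_n), \tag{11}$$
with $c>0$ independent of $C_0$.

Condition on the signs of all levels other than $j$. Then $\operatorname{Im}(\hat G_k-\hat g_k)=-a_k(X_k-Y_k(g))$, where
$$a_k=\eta\,2^{-js}N^{-1}\hat\psi(k/2^j)\gtrsim2^{-js}/N,\qquad X_k=\sum_{\nu\in N_j}\sigma_{j,\nu}\sin(2\pi k\cdot\nu/2^j).$$
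The $Y_k$ are affine functions on the real span of $\mathcal G(V_n)$, which has dimension at most $n^2$.

Let $\tau_k=-1$ if $Y_k(g)>0$, and $\tau_k=1$ otherwise. Then $|X_k-Y_k(g)|\ge(\tau_kX_k)_+$. By the Sauer–Shelah lemma, at most $(e|K|/n^2)^{n^2}$ patterns $\tau$ occur as $g$ varies.

Fix one pattern. The angle $4\pi k_1/2^j$ lies in $[\pi/2,\pi]$, so summing a geometric series in $\nu_1$ gives $\mathbb EX_k^2\ge|N_j|/4$. By symmetry and Khintchine's inequality, $\Theta=\sum_{k\in K}(\tau_kX_k)_+$ has mean at least $c_1N^{3/2}$.

As a function of the signs, $\Theta$ is convex. It is also $N$-Lipschitz, by Cauchy–Schwarz and Parseval's identity on $(\mathbb Z/2^j\mathbb Z)^d$. Talagrand's inequality states that a convex $1$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$ (Ledoux, 2001, Chapter 4). Hence
$$\mathbb P\big(\Theta\le c_1N^{3/2}/2\big)\le Ce^{-c_2N}.$$

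For large $C_0$, the number of patterns is at most $e^{c_2N/2}$. So (11) fails with probability at most $Ce^{-c_2N/2}$, which is summable in $n$. The Borel–Cantelli lemma proves the claim. We fix signs for which it holds. Since $2^j\asymp n^{2/d}$, (d) follows.

**Step 3. Two minimizers.** Let $f\in\{f_1,f_2\}$, and let $g\in\mathcal G(V_n)$ have finite $F$ norm. Put $h=f-g$ and $\varepsilon=-\Lambda(h)\ge0$. By Lemma 1, the gap is the infimum of $\varepsilon$ over $g$, and
$$\Delta_x(h)=h(x)+\varepsilon\le f(x)+\varepsilon\qquad\text{for all }x. \tag{12}$$
For $f_2$, average (12) over the two minimizers. The real parts cancel when $k_1$ is odd, so $\sum_{k\in K}|\hat h_k|\le\varepsilon$. With (11), this proves (a).

**Step 4. One minimizer.** Now let $f=f_1$. Every complex $\zeta$ satisfies $(\operatorname{Im}\zeta)^2\le2|\zeta|(|\zeta|+\operatorname{Re}\zeta)$. By Cauchy–Schwarz and (12) at $x=0$, for every $E\subset K$,
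$$\Big(\sum_{k\in E}|\operatorname{Im}\hat h_k|\Big)^2\le2\varepsilon\sum_{k\in E}|\hat h_k|. \tag{13}$$

Next, average (12) over $x=\pm(\frac43\,2^{-j},0,\dots,0)$. At these points $f_1(x)\lesssim4^{-j}$, and $|\cos2\pi k\cdot x|\le\frac12$ for $k\in K$. Therefore $\sum_{k\in K}|\hat h_k|\lesssim4^{-j}+\varepsilon$. Combining this with (11) and (13) gives
$$4^{-jm}\lesssim\varepsilon\,(4^{-j}+\varepsilon).$$
So $\varepsilon\gtrsim\min\{2^{-jm},4^{-j(m-1)}\}$, which is (b).

Finally, suppose that $V_n$ is spanned by $(e_k)_{k\in S}$. Take $E=K\setminus(S-S)$, on which $\hat h_k=\hat G_k$. By (2), $\sum_{k\in E}|\hat h_k|\lesssim2^{-jm}$. Since $|S-S|\le n^2$, (2) and (11) with $g=0$ give
$$\sum_{k\in E}|\operatorname{Im}\hat h_k|\ge c\,2^{-jm}-Cn\,2^{-js}\ge\tfrac c2\,2^{-jm}$$
when $C_0$ is large. Then (13) gives $\varepsilon\gtrsim2^{-jm}$, which is (c). ∎
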